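# The Backhaul Profit Maximization Problem: A Short Proof of the Validity of the Triples Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the triples and enhanced triples formulations of Dong, Bai, Olinick, and Yu are valid models of the backhaul profit maximization problem. The proof adds up the triples constraints over the node pairs that a given set of arcs fails to connect. For the vehicle's route, this sum shows that every pickup precedes its delivery. For the route with one arc deleted, it bounds the load on that arc, and these bounds also account for the travel cost. The argument treats both formulations at once, applies to every feasible solution, and needs no procedure for removing negative arc flows.

## 1. Introduction

A truck that has finished its scheduled deliveries can earn money on the way home by carrying additional loads. The *backhaul profit maximization problem* (BPMP) asks for the most profitable choice of route and loads, given limits on the distance driven and the weight on board.

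Yu and Dong (2013) modeled the BPMP as a mixed integer program (MIP) with a variable for each combination of a request and an arc. Dong et al. (2020) study two much smaller models, the *triples formulation* and the *enhanced triples formulation*. Both use a representation of multicommodity flow that goes back to Matula (see Dong et al. 2015). Bai and Olinick (2022) attribute its first use for the BPMP, and the removal of its linking constraints, to earlier work of Dong. Neither model tracks individual shipments, and the enhanced model even permits negative flows, so their validity requires proof. That validity is the main theorem of Dong et al. (2020): their Theorem 4, completed for the enhanced model by their Theorem 11.

Their proof builds a *diversion digraph* from the positive triples variables. Its acyclicity at an optimum is explained on an example and stated without a formal proof (their Theorem 6). Chains of positive variables are then followed to exclude unvisited nodes and five incorrect visiting orders (Theorems 7 and 3). Finally, the leaves of the digraph are characterized and negative flows are removed by an iterative procedure (Theorems 8–11). We know of no simpler proof in the literature. Our comparison and theorem numbers refer to the arXiv version; we have not seen the proofs in the journal version or in Dong's earlier work.

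We replace these steps with one inequality, which holds because reachability is transitive. The inequality has clear precedents. It is a zero–one case, written for triples variables, of the metric inequalities of Iri (1971) and Onaga and Kakusho (1971). Dong et al. (2020) also add up triples constraints, over the arcs leaving one unvisited node in their Theorem 2 and with distances as multipliers in their Lemma 1. Our contribution is the choice of sums, which yields precedence, capacity, and cost directly, even when some flows are negative. None of these earlier results is assumed.

Section 2 defines the problem, and Section 3 states the two formulations. Section 4 proves their validity, and Section 5 concludes. Appendix A recovers the ordering theorem of Dong et al. (2020) in a stronger form, although the validity proof no longer needs it.

## 2. The BPMP

The network has nodes $\mathcal N=\{1,\dots,n\}$ and arcs $\mathcal A=\{(i,j): i<n,\ j>1,\ i\ne j\}$. The vehicle starts at node 1 and finishes at node $n$. Let $\mathcal T$ be the set of triples $(i,j,k)$ for which $(i,j)$, $(i,k)$, and $(k,j)$ are all arcs. The distances $d_{ij}\ge0$ satisfy $d_{ij}\le d_{ik}+d_{kj}$ for $(i,j,k)\in\mathcal T$.

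Each request $(i,j)\in\mathcal R\subseteq\mathcal A$ has a weight $w_{ij}>0$. The remaining data are nonnegative: the capacity $Q$, the empty vehicle weight $v$, the distance limit $D$, and the price $p$ and cost $c$ per ton-mile. For a vector $f$ indexed by arcs and a set $F\subseteq\mathcal A$, we write $f(F)=\sum_{e\in F}f_e$.

A *route* $P$ is a simple directed path from 1 to $n$, regarded as a set of arcs. We write $i\prec j$ if $P$ visits both nodes and visits $i$ strictly earlier. In that case $P_{ij}$ denotes the subpath from $i$ to $j$, and the triangle inequality gives

$$d_{ij}\le d(P_{ij}). \tag{1}$$

The arcs that *span* a route arc $e\in P$ form the set

$$S_e=\{(i,j): i\prec j,\ e\in P_{ij}\}.$$

Note that $e$ is the only route arc in $S_e$.

A *plan* $(P,y)$ consists of a route and a vector $y\in\{0,1\}^{\mathcal R}$ marking the accepted requests. Throughout, we abbreviate $q_{ij}=w_{ij}y_{ij}$ on $\mathcal R$ and put $q_{ij}=0$ on the other arcs. The plan is *feasible* if $d(P)\le D$, every accepted request $(i,j)$ has $i\prec j$, and the *load* $L_e=q(S_e)$ is at most $Q$ for every $e\in P$. The BPMP asks for a feasible plan maximizing the profit

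$$\pi(P,y)=p\sum_{e\in\mathcal A}d_eq_e-c\sum_{e\in P}d_eL_e-cv\,d(P). \tag{2}$$

## 3. Triples Formulations of the BPMP

### 3.1. The Two MIPs

Both models of Dong et al. (2020) use the binary variables $y$, binary routing variables $x_{ij}$, sequence variables $s_i$, arc flows $\theta_{ij}$, and triples variables $u_{ij}^k\ge0$ for $(i,j,k)\in\mathcal T$. Both maximize

$$Z=p\sum_{e\in\mathcal A}d_eq_e-c\sum_{e\in\mathcal A}d_e\theta_e-cv\sum_{e\in\mathcal A}d_ex_e \tag{3}$$

subject to the following constraints, in which each sum ranges over the variables that exist:

$$\sum_jx_{1j}=\sum_ix_{in}=1,\qquad \sum_ix_{ik}=\sum_jx_{kj}\quad(1<k<n),\qquad \sum_{e}d_ex_e\le D, \tag{4}$$

$$\theta_{ij}=q_{ij}+\sum_ku_{ik}^j+\sum_ku_{kj}^i-\sum_ku_{ij}^k\qquad\forall(i,j)\in\mathcal A, \tag{5}$$

$$\theta_{ij}\le Qx_{ij}\qquad\forall(i,j)\in\mathcal A. \tag{6}$$

The *triples constraints* (5) say that $u_{ij}^k$ is subtracted from the flow on $(i,j)$ and added to the flows on $(i,k)$ and $(k,j)$.

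The *triples formulation* also has the subtour elimination constraints of Miller et al. (1960), together with sign and linking constraints:

$$s_i-s_j+(n+1)x_{ij}\le n\quad\forall(i,j)\in\mathcal A,\qquad s\ge0, \tag{7}$$

$$\theta\ge0,\qquad u_{ij}^k\le Qx_{ik}\quad\forall(i,j,k)\in\mathcal T. \tag{8}$$

The *enhanced triples formulation* omits (7) and (8). It has instead the lifted constraints of Desrochers and Laporte (1991), together with degree and demand inequalities:

$$s_i-s_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\quad(1<i,j<n,\ i\ne j),\qquad 1\le s_i\le n\quad(i\neq1), \tag{9}$$

$$\sum_ix_{ik}\le1\quad(1<k<n),\qquad \sum_jq_{ij}\le Q\quad(i\ne n),\qquad\sum_iq_{ij}\le Q\quad(j\ne1). \tag{10}$$

The routing constraints are standard, and we check them only for completeness.

**Observation 1.** *In a feasible solution of either formulation, $x$ is the incidence vector of a route of length at most $D$. Conversely, the incidence vector of any such route satisfies (4), (7), and (9) for a suitable $s$.*

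*Proof.* By (4), $x$ is a binary unit flow, so it consists of a route and possibly some cycles. A cycle must avoid nodes 1 and $n$. Either (7) or (9) then forces $s_j\ge s_i+1$ on each of its arcs $(i,j)$, which is impossible.

Conversely, let $s$ number the nodes of the route $0,1,2,\dots$ in order, and put $s_i=1$ at unvisited nodes. Then $s$ rises by exactly 1 along each route arc, $1\le s_i\le n-2$ for $1<i<n$, and $1\le s_n\le n-1$. These facts give (7) and (9), and (4) is immediate. ∎

### 3.2. An Example with Negative Flow

Take $n=3$, the route $1\to2\to3$, no accepted requests, and $D\ge d_{12}+d_{23}$. For $0<t\le Q$, the enhanced formulation allows

$$u_{13}^2=t,\qquad\theta_{12}=\theta_{23}=t,\qquad\theta_{13}=-t.$$

The vehicle is empty, so these flows are not its loads. Moreover, the negative flow earns a credit of $ctd_{13}$ in (3). Here the credit is offset by the charge $ct(d_{12}+d_{23})$ on the route. A validity proof must show that such credits can never create false profit or conceal an overload.

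## 4. Validity of the Triples Formulations

For $H\subseteq\mathcal A$, let $U(H)$ be the set of arcs $(i,j)\in\mathcal A$ such that $H$ contains no directed path from $i$ to $j$.

**Lemma 1.** *If $u\ge0$ and (5) holds, then $q(U(H))\le\theta(U(H))$ for every $H\subseteq\mathcal A$.*

*Proof.* Let $\chi$ be the indicator vector of $U(H)$. Adding (5) over $U(H)$ gives

$$\theta(U(H))=q(U(H))+\sum_{(i,j,k)\in\mathcal T}(\chi_{ik}+\chi_{kj}-\chi_{ij})\,u_{ij}^k. \tag{11}$$

If $\chi_{ik}=\chi_{kj}=0$, then $H$ has paths from $i$ to $k$ and from $k$ to $j$, so $\chi_{ij}=0$. Hence no coefficient in the sum is negative. ∎

**Theorem 1.** *The triples formulation and the enhanced triples formulation are valid models of the BPMP:*

*(a) In every feasible solution of either formulation, $x$ and $y$ describe a feasible plan $(P,y)$, and $Z\le\pi(P,y)$.*

*(b) Every feasible plan $(P,y)$ is described by a solution that is feasible for both formulations and has $\theta_e=L_e$ on $P$, $\theta_e=0$ off $P$, and hence $Z=\pi(P,y)$.*

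*Consequently, both formulations have the same optimal value as the BPMP, and their optimal solutions describe exactly the optimal plans. Every optimal solution of the enhanced formulation can be replaced by one with the same $x$ and $y$ and with $\theta\ge0$.*

*Proof.* (a) Let $P$ be the route given by Observation 1. By (6), $\theta\le Q$ on $P$ and $\theta\le0$ off $P$.

*Precedence.* The set $U(P)$ consists of the arcs $(i,j)$ with $i\not\prec j$. It contains no route arc, so $\theta_{ij}\le0\le q_{ij}$ on each of its arcs. Lemma 1 with $H=P$ therefore forces

$$q_{ij}=\theta_{ij}=0\qquad\text{whenever } i\not\prec j. \tag{12}$$

In particular, every accepted request $(i,j)$ has $i\prec j$.

*Capacity.* For $e\in P$, the set $U(P\setminus\{e\})$ is the disjoint union of $U(P)$ and $S_e$. Lemma 1 and (12) give the first inequality in

$$L_e=q(S_e)\le\theta(S_e)\le\theta_e\le Q. \tag{13}$$

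The second holds because $e$ is the only route arc in $S_e$. Thus the plan is feasible.

*Cost.* Multiply the first inequality of (13) by $d_e$ and add over the route:

$$\sum_{e\in P}d_eL_e\ \le\ \sum_{e\in P}d_e\,\theta(S_e)\ =\ \sum_{i\prec j}d(P_{ij})\,\theta_{ij}\ \le\ \sum_{i\prec j}d_{ij}\theta_{ij}\ =\ \sum_{e\in\mathcal A}d_e\theta_e. \tag{14}$$

The second inequality holds term by term: on the route $d(P_{ij})=d_{ij}$, and off the route we have (1) and $\theta_{ij}\le0$. The last equality follows from (12). Comparing (2) with (3) now gives $Z\le\pi(P,y)$.

(b) Choose $x$ and $s$ by Observation 1, and start with $u=0$. For each accepted request $(i,j)$, let $i=r_0,r_1,\dots,r_m=j$ be the nodes of $P_{ij}$, and add $w_{ij}$ to

$$u_{r_t,\,j}^{\,r_{t+1}}\qquad\text{for }0\le t\le m-2.$$

Define $\theta$ by (5). Step $t$ moves the request's weight from $(r_t,j)$ onto $(r_t,r_{t+1})$ and $(r_{t+1},j)$. In total, the request therefore contributes $w_{ij}$ to each arc of $P_{ij}$ and nothing elsewhere. Hence $\theta_e=L_e$ on $P$ and $\theta_e=0$ off $P$, which gives (6) and $\theta\ge0$.

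A request contributes to a variable $u_{ab}^k$ at most once, and only if it is carried on $(a,k)$. Thus $u_{ab}^k\le\theta_{ak}\le Qx_{ak}$, and (8) holds. Finally, (10) holds because $P$ is simple and accepted requests with a common origin, or a common destination, are on board together.

The remaining assertions follow from (a) and (b), since there are finitely many plans. ∎

## 5. Conclusions

The validity of both triples formulations follows from Lemma 1, applied to the route and to the route with one arc deleted. The proof uses no optimality assumption, auxiliary digraph, or exchange argument. It covers zero distances, $c=0$, and equality in the triangle inequality without separate cases.

The proof also shows which assumptions matter. Constraints (8) and (10) play no part in Theorem 1(a). The triangle inequality enters only in (14), and only on arcs with negative flow. The triples formulation is therefore valid for arbitrary nonnegative distances. For the enhanced formulation, the example in Section 3.2 shows that $Z$ can exceed the true profit when the triangle inequality fails.

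## Appendix A. Structure of Feasible Solutions

Dong et al. (2020, Theorem 3) state part (a) below for optimal solutions. It holds for all feasible solutions, as we show by adding an arc to the route instead of deleting one. Part (c) is their Theorem 10, with the implicit hypothesis $c>0$ made explicit.

**Theorem 2.** *Consider a feasible solution of either formulation, with route $P$.*

*(a) If $u_{ij}^k>0$, then $i\prec k\prec j$.*

*(b) $L_e=\theta(S_e)$ for every $e\in P$. In particular, if $\theta\ge0$, then $\theta_e=L_e$ on $P$ and $\theta_e=0$ off $P$.*

*(c) If the solution is optimal, $c>0$, and $d_{ij}<d_{ik}+d_{kj}$ for all $(i,j,k)\in\mathcal T$, then $\theta\ge0$.*

*Proof.* (a) If $H\supseteq P$, then $U(H)\subseteq U(P)$, so $q$ and $\theta$ vanish on $U(H)$ by (12). All terms of the sum in (11) are nonnegative, so the positive variable $u_{ij}^k$ has coefficient zero for every such $H$.

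Take $H=P\cup\{(i,j)\}$. Then $\chi_{ij}=0$, and hence $\chi_{ik}=\chi_{kj}=0$. A simple path in $H$ from $i$ to $k$ lies in $P$ or begins with $(i,j)$, so $i\prec k$ or $j\prec k$. A simple path in $H$ from $k$ to $j$ lies in $P$ or ends with $(i,j)$, so $k\prec j$ or $k\prec i$. It follows that $i\prec k\prec j$ or $j\prec k\prec i$. The second order would give $u_{ij}^k$ the coefficient $1+1-1=1$ for $H=P$, so the first holds.

(b) By (a), if $u_{ij}^k>0$, then $P_{ij}$ is the disjoint union of $P_{ik}$ and $P_{kj}$. The coefficient of $u_{ij}^k$ in (11) is therefore zero for $H=P\setminus\{e\}$, and the first inequality in (13) is an equality. If $\theta\ge0$, then (6) gives $\theta=0$ off $P$, so $\theta(S_e)=\theta_e$.

(c) By Theorem 1, an optimal solution has $Z=\pi(P,y)$. Since $c>0$, equality holds throughout (14). If $i\prec j$ and $(i,j)\notin P$, then $d(P_{ij})>d_{ij}$, so equality forces $\theta_{ij}=0$. All other flows are nonnegative by (12) and (13). ∎

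The diversion digraph has arcs from $[i,j]$ to $[i,k]$ and $[k,j]$ whenever $u_{ij}^k>0$. By Theorem 2(a), each such arc leads from a subpath of $P$ to a proper subpath of it. The digraph is therefore acyclic for every feasible solution, which supplies a proof of Theorem 6 of Dong et al. (2020).
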